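# The Sample Complexity of Optimizing a Learnable Convex Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the number of samples needed to minimize an unknown convex function depends on the number needed to learn it. Balkanski and Singer (2017) showed that the first can be exponential while the second is polynomial. We prove that learnability nevertheless controls optimization. Every class of bounded Lipschitz convex functions on a Euclidean ball with pseudo-dimension $d$ can be minimized to error $\epsilon$ from $2^{O((d+\log(1/\epsilon))/\epsilon^2)}$ samples, whatever the dimension of the ball. The exponent is optimal for $d\ge C\log(1/\epsilon)$. A dimension-free bound of this kind holds in a Banach space if and only if the space is superreflexive. The same method gives dimension-free regret for adversarial bandit convex optimization over any class of finite pseudo-dimension.

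**Keywords:** Optimization from samples, pseudo-dimension, convex optimization, bandits

## 1. Introduction

This paper is about minimizing a convex function that is known only through data. We are given a class of candidate functions and the values of an unknown member at random points. We wish to find a point where that member is nearly minimal.

For prediction, there is a general theory. The amount of data required is bounded by a combinatorial dimension of the class, and the number of variables plays no role. For optimization from samples, Balkanski and Singer (2017) asked which classes admit a guarantee, and whether convexity together with learnability suffices. They constructed a class of convex functions in $n$ variables that is learnable from $\mathrm{poly}(n)$ samples and needs $e^{\Omega(n^{1/3})}$ samples to optimize.

In their construction, the number of variables and the complexity of the class grow together. It therefore does not tell us which of the two makes optimization hard.

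### 1.1. Learnability alone gives no guarantee

Let $B$ be the Euclidean unit ball of $\mathbb R^n$. Take $2^{\Omega(n)}$ unit vectors $v$ with pairwise inner products at most $1/2$, and let
$$f_v(x)=-\max(0,\langle v,x\rangle-0.9).$$
These functions have disjoint supports in $B$. The class is learnable from a number of samples independent of $n$. Minimizing $f_v$ requires finding its support, which takes $2^{\Omega(n)}$ samples.

The functions $f_v$ are not convex. Their negatives are convex and just as easy to learn, but approximating them everywhere still takes $2^{\Omega(n)}$ samples. So a general positive result must use convexity, and it cannot proceed by recovering the function.

### 1.2. Learning and optimization from samples

A *convex class* on a convex set $\Omega$ is a family of convex $1$-Lipschitz functions $\Omega\to[-1,1]$. A point $x$ is *$\epsilon$-optimal* for $f$ if $f(x)\le\inf f+\epsilon$.

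**Definition 1** *The sample complexity $m(\mathcal F,\epsilon)$ is the least $m$ for which there are a distribution $\mathcal D$ on $\Omega$ and an algorithm with the following property. For every $f\in\mathcal F$, given $m$ independent samples $(x,f(x))$ with $x\sim\mathcal D$, the algorithm returns an $\epsilon$-optimal point with probability at least $2/3$.*

This is the model of Balkanski and Singer. The distribution may depend on the class but not on $f$, and running time is unrestricted.

**Definition 2** *Points $x_1,\dots,x_j$ are shattered with margin $\gamma>0$ if there are thresholds $t_1,\dots,t_j$ such that, for every $S\subseteq[j]$, some $f\in\mathcal F$ has $f(x_i)\ge t_i+\gamma$ for $i\in S$ and $f(x_i)\le t_i-\gamma$ for $i\notin S$. The largest such $j$ is $\mathrm{fat}_\gamma(\mathcal F)$. The pseudo-dimension of $\mathcal F$ is $\sup_{\gamma>0}\mathrm{fat}_\gamma(\mathcal F)$.*

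Pseudo-dimension is the real-valued analogue of VC dimension. A class of pseudo-dimension $d$ is PAC learnable from $\tilde O(d/\epsilon^2)$ samples in any number of variables (Haussler, 1992).

*Does the dimension that controls learning a convex function also control optimizing it?*

### 1.3. Main result

Our main result is a positive answer with a matching lower bound. Throughout, $d\ge1$ is an integer and $c,C$ are positive absolute constants.

**Theorem** *Let $\epsilon\in(0,1/4]$. For every $n$, every convex class $\mathcal F$ on the unit ball of $\mathbb R^n$ with pseudo-dimension at most $d$ satisfies*
$$m(\mathcal F,\epsilon)\le 2^{O((d+\log(1/\epsilon))/\epsilon^2)}.$$
*If $d\ge C\log(1/\epsilon)$, some such class, with $n=\mathrm{poly}(d/\epsilon)$, has $m(\mathcal F,\epsilon)\ge2^{\Omega(d/\epsilon^2)}$.*

The exponent is the complexity of learning, $d$, times the number of steps of gradient descent, $1/\epsilon^2$. For fixed $\epsilon$, all classes of pseudo-dimension $d$ can be optimized from $\mathrm{poly}(n)$ samples exactly when $d=O(\log n)$.

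The upper bound (Section 2) rests on a structural fact: a single list of points, of the size above, contains an $\epsilon$-optimal point for every function in the class. The algorithm returns the best sample. The sampling distribution comes from a minimax argument, and we do not claim that it can be computed efficiently.

We also examine the assumptions and give an application.

- **Learnability.** The upper bound survives if $\mathrm{fat}_\gamma\le d+c\log(1/\gamma)$ for all $\gamma$. It fails for some classes with $\mathrm{fat}_\gamma\le C\log(2/\gamma)$ (Section 3.3).
- **Geometry.** A bound in terms of $d$ and $\epsilon$ holds on the unit ball of a Banach space if and only if the space is superreflexive (Section 4). On the cube $[0,1]^n$, a class learnable from $O(\log n)$ samples can need $2^{n^{\Omega(1)}}$ samples to optimize (Section 3.2).
- **Bandits.** Against any sequence of $T$ losses from a convex class of pseudo-dimension $d$, regret $2^{O(d)}T^{1-c}$ is achievable with bandit feedback in every dimension (Section 5).

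### 1.4. Technical overview

The main step is a local dimension reduction. Suppose that many functions each decrease in a direction of their own, and that these directions are nearly orthogonal. We would like to move along subsets of the directions and obtain a shattered set. Two things can prevent this. The functions may have different values at the starting point, and one function may rise sharply along another's direction.

We remove both obstacles by first taking a random walk of $L$ steps of length about $L^{-1/2}$. By exchangeability, a function then rises sharply along only an $O(1/L)$ fraction of fresh directions. On the other hand, two random functions have values within one step length of each other with probability $\Omega(L^{-1/2})$. For large $L$ the second probability dominates, and shattering follows. Hence only a subspace of dimension $(2^d/\epsilon)^{O(1)}$ matters near a given point.

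In that subspace, smoothed gradients can be described to constant accuracy with $O(d+\log(1/\epsilon))$ bits. We then reweight an arbitrary prior on the class so that this little information barely moves the expected minimizer. That expected minimizer must be nearly optimal for half of the reweighted prior.

### 1.5. Related work

**Optimization from samples.** The model originates with Balkanski, Rubinstein and Singer (2017), for submodular functions. The closest work to ours is Balkanski and Singer (2017). Their positive results concern recoverable classes such as polynomials, and they give one example showing that recoverability is unnecessary. We know of no earlier dimension-free guarantee in terms of a learning dimension.

**Bandit learnability.** For general classes, bandit learnability can be undecidable (Hanneke and Yang, 2023), and no combinatorial dimension characterizes it (Brukhim et al., 2025). Hanneke and Wang (2024) characterize it under arbitrary noise by the *generalized maximin volume*. This is the largest probability with which one distribution hits the near-optimal set of every function in the class. Theorem 7 bounds this quantity from below for convex classes.

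**Dimension in convex optimization.** For arbitrary convex losses, bandit regret grows polynomially with $n$ (Flaxman et al., 2005; Bakhtiari et al., 2026). Sparsity can reduce the dependence of zeroth-order methods on $n$ to logarithmic (Wang et al., 2018). With gradient access, dimension-free rates are governed by the geometry of the space (Srebro et al., 2011), and Bullins et al. (2026) express such rates through shattering dimensions of the linear pairing between points and gradients. Our parameter is the dimension of the objectives themselves, and we observe only their values.

**Techniques.** Our lower bound arranges on a tree the shifted maxima of Nemirovski (1994), which were also used by Balkanski and Singer (2018). The upper bound uses Assouad's (1983) passage between primal and dual shattering, and Dudley's (1967) chaining. We work against a prior, as Bubeck and Eldan (2016) do for convex bandits. Our reweighting is a mean-field variational argument, in the spirit of the measure decompositions of Eldan (2020). The outside results we need are stated in Appendix A.

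## 2. Learnable convex functions can be optimized from samples

Section 2.1 proves a lemma that holds in any normed space. Section 2.2 uses it to reduce the dimension and to count gradients. Section 2.3 constructs the sampling distribution.

At an interior point $x$ of the domain, $\nabla f(x)$ denotes a fixed subgradient. Its dual norm is at most $1$. In $\mathbb R^n$ we take the subgradient of least norm, which is measurable in $x$.

### 2.1. A general shattering lemma

Fix $\rho\in(0,1/8]$, $A\ge1$ and $p\in(1,2]$, and let $q=p/(p-1)$. Set
$$k=2^{d+1},\qquad \eta=\frac{\rho}{5k},\qquad L=\left\lceil\left(\frac{12k^2(A/\eta)^{q+1}}{\rho^3}\right)^{q}\right\rceil,\qquad \sigma=\frac{\rho}{AL^{1/p}}.$$
Call a random vector $z$ with $\|z\|\le1$ *scattered* if, with probability at least $1-1/L$, independent copies $z_1,\dots,z_L$ satisfy
$$\Big\|\sum_l a_lz_l\Big\|\le A\|a\|_p\quad\text{for all }a\in\mathbb R^L.\tag{1}$$

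**Lemma 3** *Let $\mathcal F$ be a convex class on a subset $\Omega$ of a normed space, with $\mathrm{fat}_{\sigma\eta}(\mathcal F)\le d$. Let $\nu$ be a finitely supported distribution on pairs $(f,z)$, where $f\in\mathcal F$ and $z$ is scattered. There is a finitely supported random vector $\zeta$, independent of $(f,z)$ and with $\|\zeta\|\le\rho$, such that*
$$\mathbb E\,\langle\nabla f(y+\zeta),z\rangle\le2\rho$$
*for every $y$ whose closed $2\rho$-neighborhood lies in $\Omega$.*

The direction $z$ may depend on $f$ in any way, while $\zeta$ does not depend on $y$.

**Proof** Let $w_1,\dots,w_L$ be independent copies of $z$, each multiplied by an independent uniform sign. Let $\zeta=\sigma\sum_{l<L}w_l$ if this vector has norm at most $\rho$, and let $\zeta=0$ otherwise. Put $x=y+\zeta$. Say that $f$ is *sensitive* to $z'$ if
$$\max\{f(x+\sigma z'),\,f(x-\sigma z')\}>f(x)+\sigma\eta.$$
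Let $s(x)$ be the probability of this event for independent draws $(f,z),(f',z')\sim\nu$. We bound $s(x)$ from above using exchangeability and from below using the dimension of $\mathcal F$.

*Upper bound.* Fix $f$, and let $E$ be the event that $w_1,\dots,w_L$ satisfy (1). Signs do not affect (1), so $\mathbb P[E]\ge1-1/L$. On $E$, the sum defining $\zeta$ has norm at most $\rho$. Thus $x+\sigma w_L$ equals $x^+:=y+\sigma\sum_{l\le L}w_l$, and convexity gives
$$f(x+\sigma w_L)-f(x)\le\sigma\langle\nabla f(x^+),w_L\rangle.$$
By duality, (1) implies $\sum_l|\langle\nabla f(x^+),w_l\rangle|^q\le A^q$. So at most $(A/\eta)^q$ of these inner products exceed $\eta$. Both $E$ and $x^+$ are symmetric in $w_1,\dots,w_L$, and therefore
$$\mathbb P\big[f(x+\sigma w_L)>f(x)+\sigma\eta\big]\le\frac{(A/\eta)^q+1}{L}.$$
The sign of $w_L$ is uniform, so the probability of sensitivity is at most twice this. Averaging over $f$,
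$$\mathbb E_\zeta\, s(x)\le\frac{4(A/\eta)^q}{L}.\tag{2}$$

*Lower bound.* Fix $x$, and let $\Gamma=\{(f,z):\langle\nabla f(x),z\rangle\ge\rho\}$. Cover $[-1,1]$ by at most $3/(\sigma\eta)$ disjoint intervals of length $\sigma\eta$. Partition $\Gamma$ according to the interval containing $f(x)$.

We claim that among any $k$ pairs $(f_i,z_i)$ from one part, repetitions allowed, some $f_i$ is sensitive to some $z_j$ with $j\ne i$. Suppose not. The subgradient inequality then gives $|\langle\nabla f_i(x),z_j\rangle|\le\eta$ for $i\ne j$. Choose $t$ so that all $f_i(x)$ lie in $[t,t+\sigma\eta]$. For $I\subseteq[k]$, define
$$x_I=x+\frac\sigma k\sum_{j\in I}z_j.$$
If $i\notin I$, then $x_I$ is a convex combination of $x$ and points $x+\sigma z_j$ with $j\ne i$. Hence $f_i(x_I)\le t+2\sigma\eta$. If $i\in I$, the subgradient inequality gives
$$f_i(x_I)\ge t+\frac\sigma k(\rho-k\eta)=t+4\sigma\eta.$$
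Identify $[k]$ with the family of subsets $S$ of $[d+1]$, and let $I_j=\{S:j\in S\}$. The points $x_{I_1},\dots,x_{I_{d+1}}$ are shattered with margin $\sigma\eta$ about the threshold $t+3\sigma\eta$. This contradiction proves the claim.

Apply the claim to $k$ independent draws from $\nu$ conditioned on a part. By a union bound, the function in the first draw is sensitive to the direction in the second with probability at least $1/k^2$. Summing over the parts $\Gamma'$ and using Cauchy–Schwarz,
$$s(x)\ge\frac1{k^2}\sum_{\Gamma'}\nu(\Gamma')^2\ge\frac{\sigma\eta}{3k^2}\,\nu(\Gamma)^2.\tag{3}$$

By (2), (3) and the choice of $L$,
$$\mathbb E_\zeta\,\nu(\Gamma)^2\le\frac{12k^2(A/\eta)^{q+1}}{\rho L^{1/q}}\le\rho^2.$$
Thus $\mathbb E_\zeta\,\nu(\Gamma)\le\rho$. The inner product in the lemma is at most $1$ on $\Gamma$ and less than $\rho$ elsewhere. ■

### 2.2. A learnable class has few gradients

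For the rest of this section the norm is Euclidean. Take $p=A=2$ above and put $N=L^6$, so that $N\le(2^d/\rho)^{C}$. We make the following standing assumptions.

- The set $K\subseteq B$ is nonempty, compact and convex.
- The class $\mathcal F$ is a convex class on a set $\Omega\supseteq K+4\rho B$.
- We have $\mathrm{fat}_\gamma(\mathcal F)\le d$ for $\gamma=(2^{-d}\rho)^{C_0}$.

The absolute constant $C_0$ is chosen so that $\gamma\le\sigma\eta$ and $\gamma\le c_1\rho^2/(2\sqrt N)$, where $c_1$ comes from Fact A.1. The third assumption holds whenever the pseudo-dimension is at most $d$.

A *disc near* $y\in K$ consists of a center $x$ with $\|x-y\|\le\rho$ and a subspace $U$ of dimension $r\in[1,N]$. Let $P_U$ be the orthogonal projection onto $U$. Let $u$ and $\theta$ be uniform in the unit ball and on the unit sphere of $U$, respectively. The gradient of $f$ on the disc is
$$g_f:=\mathbb E_u\,P_U\nabla f(x+\rho u)=\frac r\rho\,\mathbb E_\theta\big[f(x+\rho\theta)\,\theta\big].\tag{4}$$
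The identity is the divergence theorem on $x+U$, as in Flaxman et al. (2005). It applies because $P_U\nabla f$ is almost everywhere the gradient of the restriction of $f$. Note that $\|g_f\|\le1$.

We first show that $g_f$ can stand in for a true subgradient.

**Lemma 4** *For every $y\in K$ and every finitely supported distribution on pairs $(f,x')\in\mathcal F\times K$, there is a disc near $y$ such that*
$$\mathbb E\,[f(y)-f(x')]\le\mathbb E\,\langle g_f,y-x'\rangle+8\rho.$$

**Proof** Let $z=(y-x')/2$. Let $U$ be spanned by the top $\min(n,N)$ eigenvectors of $\mathbb E\,zz^\top$, and put $z^\perp=z-P_Uz$. The matrix $\mathbb E\,zz^\top$ has trace at most $1$, so $\mathbb E\,z^\perp(z^\perp)^\top\preceq I/N$. Independent copies of $z^\perp$ therefore satisfy
$$\mathbb E\sum_{l\ne l'}|\langle z_l^\perp,z_{l'}^\perp\rangle|\le\frac{L^2}{\sqrt N}=\frac1L.$$
With probability at least $1-1/L$ this sum is at most $1$. The Gram matrix then has norm at most $2$, so $z^\perp$ is scattered.

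Apply Lemma 3 to the pairs $(f,z^\perp)$ at each base point $y+\rho u$, and average over $u$. For some value of $\zeta$, the center $x=y+\zeta$ satisfies
$$\mathbb E\,\langle\nabla f(x+\rho u),z^\perp\rangle\le2\rho.$$
The point $w=x+\rho u$ is within $2\rho$ of $y$. Hence
$$f(y)-f(x')\le f(w)-f(x')+2\rho\le\langle\nabla f(w),y-x'\rangle+4\rho.$$
Substitute $y-x'=P_U(y-x')+2z^\perp$ and take expectations. ■

The next lemma pays for the dimension $N$ only through $\log N$.

**Lemma 5** *For every disc and every $\tau\in[\rho,1]$, the set $\{g_f:f\in\mathcal F\}$ has a $\tau$-net of size at most $\exp\big(C(d\log(2/\tau)+\log(1/\rho))\big)$.*

**Proof** Let $\phi_f(\theta)=(\sqrt r/\rho)f(x+\rho\theta)$, so that $g_f=\mathbb E[\phi_f\sqrt r\,\theta]$. The coordinates of $\sqrt r\,\theta$ are orthonormal in $L_2$. Bessel's inequality gives
$$\|g_f-g_{f'}\|\le\|\phi_f-\phi_{f'}\|_{L_2}.$$

Group the functions by the integer $a=\lfloor\mathbb E\phi_f\rfloor$. There are at most $2\sqrt N/\rho+2$ groups. Fix one. Each $\phi_f$ is $\sqrt r$-Lipschitz, so Fact A.2 gives $\mathbb E(\phi_f-a)^4\le C_2$ for an absolute constant $C_2\ge1$.

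Let $\psi_f$ be $\phi_f-a$ clipped to $[-R,R]$, where $R=4\sqrt{C_2}/\tau$. Clipping changes the function by at most $\sqrt{C_2}/R=\tau/4$ in $L_2$. Thus $\tau$-separated gradients yield functions $\psi_f/R$ that are bounded by $1$ and $t$-separated in $L_2$, where $t=\tau/(2R)=\tau^2/(8\sqrt{C_2})$.

A set shattered by the functions $\psi_f/R$ with margin $c_1t$ gives a set shattered by $\mathcal F$ with margin
$$c_1tR\cdot\frac{\rho}{\sqrt r}\ge\frac{c_1\rho^2}{2\sqrt N}\ge\gamma.$$
By Fact A.1, a $\tau$-separated set of gradients from one group has at most $(2/\tau)^{Cd}$ elements. A maximal separated set is a net. Take the union over groups and use $\log N=O(d+\log(1/\rho))$. ■

### 2.3. The sampling distribution

For each $f\in\mathcal F$, fix a minimizer $x_f$ of $f$ over $K$. We reweight a prior on $\mathcal F$ so that only unlikely events can move the mean of $x_f$ appreciably.

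**Lemma 6** *Let $\pi$ be a finitely supported distribution on $\mathcal F$, and let $\lambda>0$. There is a distribution $\nu\le e^{4\lambda}\pi$ such that $\mu=\mathbb E_\nu x_f$ satisfies, for every event $E$ with $\nu(E)>0$,*
$$\big\|\mathbb E_\nu[x_f\mid E]-\mu\big\|^2\le\frac1\lambda\log\frac1{\nu(E)}.$$

**Proof** Among distributions on the support of $\pi$, let $\nu$ maximize
$$\lambda\|\mathbb E_\nu x_f\|^2-\mathrm{KL}(\nu\,\|\,\pi).$$
For any other distribution $\nu'$ on this support, write $\mu'=\mathbb E_{\nu'}x_f$. We have $\|\mu'\|^2\ge2\langle\mu,\mu'\rangle-\|\mu\|^2$, with equality at $\mu'=\mu$. So $\nu$ also maximizes $2\lambda\langle\mu,\mu'\rangle-\mathrm{KL}(\nu'\|\pi)$ over $\nu'$. By the Gibbs variational principle,
$$\nu(f)\propto\pi(f)\,e^{2\lambda\langle\mu,x_f\rangle}.$$
This formula gives $\nu\le e^{4\lambda}\pi$. It also gives
$$\mathrm{KL}(\nu'\|\pi)-\mathrm{KL}(\nu\|\pi)=\mathrm{KL}(\nu'\|\nu)+2\lambda\langle\mu,\mu'-\mu\rangle.$$
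By maximality of $\nu$, the left side is at least $\lambda(\|\mu'\|^2-\|\mu\|^2)$. Rearranging yields $\lambda\|\mu'-\mu\|^2\le\mathrm{KL}(\nu'\|\nu)$. Now take $\nu'=\nu(\cdot\mid E)$. ■

**Theorem 7** *Under the standing assumptions, there is a finitely supported distribution $\mathcal D$ on $K$ such that, for every $f\in\mathcal F$,*
$$\mathbb P_{x\sim\mathcal D}\Big[f(x)\le\min_Kf+28\rho\Big]\ge\exp\Big(-C\,\frac{d+\log(1/\rho)}{\rho^2}\Big).$$

**Proof** We first find a good point against a given prior, and then apply the minimax theorem.

Let $\pi$ be a finitely supported prior. Take $\nu$ and $\mu$ from Lemma 6, with $\lambda=C_3(d+\log(1/\rho))/\rho^2$ for a large absolute constant $C_3$. Since $\mu\in K$, Lemma 4 provides a disc near $\mu$ with
$$\mathbb E_\nu[f(\mu)-f(x_f)]\le\mathbb E_\nu\langle g_f,\mu-x_f\rangle+8\rho.\tag{5}$$

Suppose a vector $h_f$ has norm at most $a$ and takes at most $M$ values as $f$ varies. Let $E$ range over the events that fix its value. Lemma 6 and Jensen's inequality give
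$$\mathbb E_\nu\langle h_f,\mu-x_f\rangle\le a\sum_E\nu(E)\sqrt{\frac1\lambda\log\frac1{\nu(E)}}\le a\sqrt{\frac{\log M}{\lambda}}.\tag{6}$$

Let $J$ be the largest integer with $2^{-J}\ge\rho$. Put $g_f^0=0$. For $1\le j\le J$, let $g_f^j$ be a nearest point to $g_f$ in the $2^{-j}$-net of Lemma 5. The increment $g_f^j-g_f^{j-1}$ has norm at most $3\cdot2^{-j}$ and takes at most $\exp(C(dj+\log(1/\rho)))$ values. Also $\|g_f-g_f^J\|\le2\rho$ and $\|\mu-x_f\|\le2$. Applying (6) to each increment,
$$\mathbb E_\nu\langle g_f,\mu-x_f\rangle\le4\rho+\sum_{j\ge1}3\cdot2^{-j}\sqrt{\frac{C(dj+\log(1/\rho))}{\lambda}}\le5\rho.$$

By (5), the nonnegative quantity $f(\mu)-f(x_f)$ has mean at most $13\rho$ under $\nu$. It is therefore at most $26\rho$ with $\nu$-probability at least $1/2$. The same event has $\pi$-probability at least $\beta:=e^{-4\lambda}/2$.

By the Arzelà–Ascoli theorem, some finite $\mathcal F_0\subseteq\mathcal F$ approximates every member of $\mathcal F$ within $\rho$, uniformly on $K$. Consider the game in which one player picks $x\in K$, the other picks $f\in\mathcal F_0$, and the first wins if $f(x)\le\min_Kf+26\rho$. After identifying points with the same payoffs, this game is finite.

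We have shown that every mixed strategy of the second player has a response that wins with probability at least $\beta$. By the minimax theorem, one finitely supported $\mathcal D$ wins with probability at least $\beta$ against every $f\in\mathcal F_0$. Passing to $\mathcal F$ adds $2\rho$ to the error. ■

An *$\epsilon$-list* for $\mathcal F$ is a set that contains an $\epsilon$-optimal point for each $f\in\mathcal F$.

**Corollary 8** *Let $\mathcal F$ be a convex class on $B$ with pseudo-dimension at most $d$, and let $\epsilon\in(0,1/4]$. Both $m(\mathcal F,\epsilon)$ and the size of the smallest $\epsilon$-list are at most $2^{O((d+\log(1/\epsilon))/\epsilon^2)}$.*

**Proof** Apply Theorem 7 with $\rho=\epsilon/32$, $\Omega=B$ and $K=(1-4\rho)B$. Since $\min_Kf\le\min_Bf+4\rho$, each sample is $\epsilon$-optimal with probability at least $\beta$. The best of $\lceil2/\beta\rceil$ samples is $\epsilon$-optimal with probability at least $1-e^{-2}$.

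For the list, let $t$ range over the multiples of $\epsilon$ in $[-1,2]$. For each $t$, the sets $\{x:f(x)\le t\}$ have VC dimension at most $d$. By Fact A.3, some $O((d/\beta)\log(2/\beta))$ points meet every such set of $\mathcal D$-measure at least $\beta$. Every $f$ has a threshold $t\in[\min f+\epsilon,\min f+2\epsilon]$, so the union over $t$ is a $2\epsilon$-list. Replace $\epsilon$ by $\epsilon/2$. ■

**Noise.** The same bound holds when sample values carry independent, bounded, mean-zero noise. We sample uniformly from an $\epsilon/2$-list and return the point with the smallest empirical mean.

**Functions that are only bounded.** A convex function $f:B\to[0,1]$ is $1/\epsilon$-Lipschitz on $(1-\epsilon)B$, and restricting it to $K=(1-2\epsilon)B$ raises its infimum by at most $2\epsilon$. Apply Theorem 7 to the functions $\epsilon f$ with $\rho=\epsilon^2/28$. This gives error $3\epsilon$ from $2^{O((d+\log(1/\epsilon))/\epsilon^4)}$ samples, with no Lipschitz assumption.

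## 3. Lower bounds

All our lower bounds use pairs of functions that rarely differ but have no common solution. The next lemma is a two-function form of the indistinguishability and gap argument of Balkanski and Singer (2017).

**Lemma 9** *Suppose $\mathcal F$ contains $M$ pairs $(f_i^+,f_i^-)$ satisfying two conditions:*

1. *At each point $x$, at most $\kappa$ pairs have $f_i^+(x)\ne f_i^-(x)$.*
2. *No point is $\epsilon$-optimal for both members of a pair.*

*Then $m(\mathcal F,\epsilon)\ge M/(3\kappa)$.*

**Proof** Under any $\mathcal D$, some pair differs with probability at most $\kappa/M$. Run the algorithm on both members with the same $m$ sample points and the same random bits. The outputs differ with probability at most $m\kappa/M$. Both runs succeed with probability at least $1/3$, and then their outputs differ. ■

### 3.1. The construction

Fix $h\ge2$, an even $b\ge2$, and $\delta\in(0,1)$. Take the complete $b$-ary tree of depth $h$, and group the children of each node into pairs of *twins*. Write $|v|$ for the depth of $v$.

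Assign to each non-root node a unit vector $u_v\in\{\pm n_0^{-1/2}\}^{n_0}$. Twins receive opposite vectors, and all other pairs satisfy $|\langle u_v,u_{v'}\rangle|\le\delta^2/2$. By Hoeffding's inequality and a union bound, random signs achieve this for some $n_0=O(\delta^{-4}h\log b)$.

Let $Q$ be the set of points $x=(x^1,\dots,x^h)\in(\mathbb R^{n_0})^h$ with $\|x^t\|\le1$ for all $t$. Put $w_v(x)=\langle u_v,x^{|v|}\rangle$. For each leaf $s$, define
$$f_s(x)=\max_{v}\big(w_v(x)-2\delta(|v|-1)\big),$$
where $v$ ranges over the non-root nodes on the path to $s$. These functions form a convex class on $Q$. The shifts ensure that any one point reveals only a small part of the tree.

**Lemma 10** *Let $\ell=4h/\delta^2$. The class $\{f_s\}$ has pseudo-dimension at most $2\log_2(2b\ell)$. At each $x\in Q$, at most $b\ell$ pairs of twin leaves have different values.*

**Proof** Fix $x$. Call a non-root node *heavy* if $|w_v(x)|>\delta$. Suppose $j\ge1$ pairs of twins at one depth are heavy. Summing $u_v$ over the twin with $w_v(x)>0$ in each pair gives
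$$j\delta<\Big\|\sum u_v\Big\|\le\sqrt{j+j^2\delta^2/2}.$$
So $j<2/\delta^2$, and there are at most $\ell$ heavy nodes in all.

Call a node *visible* if it is heavy, or if its parent is heavy or is the root. At most $\ell+b(\ell+1)\le2b\ell$ nodes are visible.

If a non-root node $v$ is not visible, its parent $v'$ is not the root and neither node is heavy. Then $w_v(x)-2\delta\le w_{v'}(x)$, so the term of $v$ is at most the term of its parent. The maximum defining $f_s(x)$ is therefore attained at a visible node. Twins are either both visible or both not, which proves the second claim.

Now take $j$ points. At most $2b\ell j$ nodes are visible at one or more of them. The values of $f_s$ at the $j$ points are determined by the deepest such node on the path to $s$. Shattering therefore requires $2^j\le2b\ell j$. Since $j\le2^{j/2}$ for $j\ge4$, this gives $j\le2\log_2(2b\ell)$. ■

### 3.2. Tightness on the ball and hardness on the cube

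Let $v_1,\dots,v_h$ be the path to $s$. At the point $x_s=-a(u_{v_1},\dots,u_{v_h})$ we have $f_s(x_s)=-a$. For twin leaves $s,s'$ we have $w_{s'}=-w_s$, so $\max(f_s,f_{s'})>-2\delta h$ everywhere.

Restrict the class to a convex subset of $Q$ that contains all the points $x_s$. There are $b^h/2$ pairs of twin leaves, so Lemmas 9 and 10 give
$$m(\{f_s\},\epsilon)\ge\frac{b^{h-1}}{6\ell}\qquad\text{whenever }\epsilon\le a-2\delta h.\tag{7}$$

**Theorem 11** *Let $\epsilon\in(0,1/4]$, $d\ge C\log(1/\epsilon)$ and $n\ge Cd\epsilon^{-16}$. Some convex class on the unit ball of $\mathbb R^n$ has pseudo-dimension at most $d$ and sample complexity $2^{\Omega(d/\epsilon^2)}$.*

**Proof** Take
$$h=\lfloor1/(4\epsilon^2)\rfloor\ge4,\qquad a=h^{-1/2},\qquad\delta=\frac a{4h},\qquad b=2^{\lfloor d/4\rfloor}.$$
The unit ball lies in $Q$ and contains every $x_s$, and $a-2\delta h=a/2\ge\epsilon$. Here $\ell=64h^4$, so the assumption on $d$ gives $b\ge6\ell$.

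The pseudo-dimension is at most $4\log_2b\le d$. By (7), the sample complexity is at least $b^{h-2}=2^{\Omega(d/\epsilon^2)}$. The construction uses $hn_0=O(dh^8)$ coordinates, and the functions can ignore any others. ■

Corollary 8 and Theorem 11 prove the main theorem. On the cube we can take $a=1$, so the tree can be deep even at constant accuracy.

**Theorem 12** *Fix $\tau\in(0,1/2)$. For all large $n$, there is a class of convex functions $[0,1]^n\to[0,1]$ with pseudo-dimension $O(\log n)$ that needs $2^{\Omega(n^{1/6})}$ samples for error $1/2-\tau$.*

**Proof** Take $a=1$, $b=2$ and $\delta=\tau/h$. The cube $[-n_0^{-1/2},n_0^{-1/2}]^{hn_0}$ lies in $Q$ and contains every $x_s$. Its dimension is $O(h^6)$, so we may take $h=\Theta(n^{1/6})$. Since $\ell=O(h^3)$, the pseudo-dimension is $O(\log n)$. By (7), error $1-2\tau$ needs $2^{\Omega(h)}$ samples. Rescale the domain to a unit cube and the values to $[0,1]$. ■

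At fixed accuracy, this is a doubly exponential gap between learning and optimization in the original setting of Balkanski and Singer.

### 3.3. How learnable the class must be

Finiteness of $\mathrm{fat}_\gamma$ for every $\gamma$ is enough for learning with the absolute loss. For optimization the growth rate matters, and the threshold is logarithmic.

**Proposition 13** *Consider convex classes on the unit ball of $\mathbb R^n$.*

1. *If $\mathrm{fat}_\gamma(\mathcal F)\le d_0+\frac1{2C_0}\log_2(1/\gamma)$ for all $\gamma\in(0,1)$, where $d_0\ge1$, then $m(\mathcal F,\epsilon)\le2^{O((d_0+\log(1/\epsilon))/\epsilon^2)}$ for $\epsilon\le1/4$.*
2. *For every $n\ge2$, some class has $\mathrm{fat}_\gamma(\mathcal F)\le C\log(2/\gamma)$ for all $\gamma\in(0,1)$, and $m(\mathcal F,1/7)\ge(n-1)/48$.*

**Proof** For the first part, the standing assumptions hold with $\rho=\epsilon/32$ and $d=\lceil2d_0+\log_2(1/\rho)\rceil$. Argue as in Corollary 8.

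For the second, let $f_i^\pm(x)=\max(x_i,\pm x_n/4-1/2)$ for $i<n$. A pair differs only where $x_i<-1/4$, which holds for at most $16$ indices at any point. Each function has minimum at most $-2/3$, as we see by taking $x_i=-2/3$ and $x_n=\mp2/3$. On the other hand, $\max(f_i^+,f_i^-)\ge-1/2$ everywhere. Lemma 9 gives the sample bound.

Given $j$ points, all but $j/\gamma^2$ indices $i$ have $|x_i|<\gamma$ at every one of them. Two functions with such indices and the same sign differ by less than $2\gamma$ on these points. Shattering with margin $\gamma$ thus requires $2^j\le2j/\gamma^2+2$. ■

## 4. The spaces in which learning implies optimization

A Banach space is *superreflexive* if it has an equivalent uniformly convex norm. The spaces $L_p$ with $1<p<\infty$ are superreflexive, while $\ell_1$ and $\ell_\infty$ are not.

**Theorem 14** *For a real Banach space $X$ with unit ball $B_X$, the following are equivalent.*

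1. *$X$ is superreflexive.*
2. *For all $d$ and $\epsilon\in(0,1)$, the convex classes on $B_X$ of pseudo-dimension at most $d$ have $\epsilon$-lists of uniformly bounded size.*
3. *For all $d$ and $\epsilon\in(0,1)$, these classes have uniformly bounded $m(\mathcal F,\epsilon)$.*

*If $X$ is not superreflexive, the third statement already fails for $d=2$ and $\epsilon=1/25$.*

**Proof** *$1\Rightarrow2$.* Suppose the second statement fails for some $d,\epsilon$, and let $\rho=\epsilon/20$. We will produce scattered directions that contradict Lemma 3.

For each $M$, take a class with no $\epsilon$-list of size at most $(3/\rho)^M$. Choose $f_1,\dots,f_M$ in this class and $x_1,\dots,x_M\in(1-4\rho)B_X$ inductively, as follows. The convex hull of $x_1,\dots,x_{i-1}$ has a $\rho$-net of size at most $(3/\rho)^M$. Pick $f_i$ with no $\epsilon$-optimal point in this net, and pick $x_i$ with $f_i(x_i)\le\inf f_i+5\rho$. Then
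$$f_i(u)\ge f_i(x_i)+14\rho\qquad\text{for all }u\in\mathrm{conv}(x_1,\dots,x_{i-1}).\tag{8}$$

Let $M\to\infty$ along a free ultrafilter. We obtain infinite sequences $(x_i)$ and $(f_i)$ satisfying (8) on the unit ball of an ultrapower of $X$. The $f_i$ form a convex class. Its pseudo-dimension is at most $d$, because shattering with a positive margin would pass back to one of the original classes.

By Fact A.4(i), we may pass to a subsequence along which $x_i$ converges weakly to some $y$, with $\|y\|\le1-4\rho$. By Mazur's lemma, $y$ is within $\rho$ of a convex combination of finitely many $x_i$. After discarding an initial segment, (8) gives
$$f_i(y)-f_i(x_i)\ge13\rho\qquad\text{for all }i.$$

The vectors $z_i=(y-x_i)/2$ tend weakly to zero and have norms in $[6\rho,1]$. By Fact A.4(ii), a subsequence satisfies $\|\sum a_iz_i\|\le A\|a\|_p$ for some $A\ge1$ and $p\in(1,2]$. Define $L$ as in Section 2.1, and let $\nu$ be uniform on $L^3$ of the corresponding pairs $(f_i,z_i)$. Then $L$ independent draws are distinct with probability at least $1-1/L$, so the direction is scattered.

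Lemma 3 gives $\mathbb E\langle\nabla f_i(y+\zeta),y-x_i\rangle\le4\rho$. But by convexity and $\|\zeta\|\le\rho$, each of these inner products is at least $f_i(y)-f_i(x_i)-2\rho\ge11\rho$. This is a contradiction.

*$2\Rightarrow3$.* Given a list of size $M$, draw $2M$ uniform samples from it and return the best.

*$3\Rightarrow1$.* Suppose $X$ is not superreflexive, and fix $M$. Take points $x_1,\dots,x_{2M}$ and functionals $\phi_1,\dots,\phi_{2M}$ from Fact A.4(iii). For $i\in[M]$, define
$$G_i=\max\Big\{0,\ \max_{l<2i}\big(\tfrac12-\phi_l\big),\ \max_{l>2i}\phi_l\Big\},$$
$$f_i^+=\max\big(G_i,\tfrac16\phi_{2i}\big),\qquad f_i^-=\max\big(G_i,\tfrac16(\tfrac12-\phi_{2i})\big).$$
These functions are convex and $1$-Lipschitz, with values in $[0,3/2]$. Subtracting $1/2$ from all of them gives a convex class and affects nothing below.

We have $f_i^+(x_{2i-1})=f_i^-(x_{2i})=0$ and $f_i^++f_i^-\ge1/12$. So no point is $1/25$-optimal for both.

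For $i<j$, the index $l=2i+1$ shows that $G_i+G_j\ge1/2$. Hence at any $x$, at most one $i$ has $G_i(x)<1/4$. The second terms in $f_i^\pm$ are at most $1/4$, so $f_i^+(x)=f_i^-(x)$ for every other $i$. Lemma 9 gives $m(\mathcal F,1/25)\ge M/3$.

It remains to bound the pseudo-dimension. Order the functions as $f_1^+,f_1^-,f_2^+,\dots$. We claim that $\{f:f(x)<t\}$ is an interval in this order, for all $x$ and $t$. If $t\le1/4$, it lies within one pair. If $t>1/4$, it consists of the pairs with $G_i(x)<t$. These are consecutive, because $G_i(x)$ is the maximum of a nondecreasing and a nonincreasing sequence in $i$. Three intervals produce at most seven membership patterns, so no three points are shattered. ■

## 5. Bandit feedback and adaptive queries

The classical one-point gradient estimator has magnitude proportional to $n$ (Flaxman et al., 2005). Lemma 4 yields an estimator whose magnitude is independent of $n$.

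**Theorem 15** *Under the standing assumptions of Section 2.2, for each $y\in K$ there is a random pair $(w,v)$ with $\|w-y\|\le2\rho$ and $\|v\|\le N/\rho$ that has the following property. For every $f\in\mathcal F$, the vector $\bar g_f=\mathbb E[f(w)v]$ has norm at most $1$ and satisfies*
$$f(y)-f(x')\le\langle\bar g_f,y-x'\rangle+9\rho\qquad\text{for all }x'\in K.$$

**Proof** Consider the game in which one player picks a disc near $y$ and the other picks $(f,x')$. The first player receives $\langle g_f,y-x'\rangle-f(y)+f(x')$.

Give $\mathcal F$ the uniform norm on $K+2\rho B$. By (4), the payoff is Lipschitz in $(f,x')$, uniformly over discs. Since $\mathcal F\times K$ is totally bounded, a finite set of pairs approximates all payoffs within $\rho/2$.

By Lemma 4, every distribution on this finite set has a response with payoff at least $-8\rho$. Payoffs are bounded, so the minimax theorem gives a finite mixture of discs with payoff at least $-8.5\rho$ against each pair in the set. Its payoff is at least $-9\rho$ against every pair. Draw a disc from the mixture, and put $w=x+\rho\theta$ and $v=(r/\rho)\theta$. By (4), $\bar g_f$ is the average of $g_f$ over the mixture. ■

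**Corollary 16** *Let $\mathcal F$ be a convex class on $B$ with pseudo-dimension at most $d$. There is an algorithm that plays $w_t\in B$ in round $t$, observes only $f_t(w_t)$, and satisfies, for every sequence $f_1,\dots,f_T\in\mathcal F$,*
$$\mathbb E\sum_tf_t(w_t)-\min_{x\in B}\sum_tf_t(x)\le2^{O(d)}\,T^{1-c}.$$

**Proof** Let $K=(1-4\rho)B$, and fix a finite $\rho$-net in $K$. Run projected gradient descent on $K$. At the iterate $y_t$, draw $(w_t,v_t)$ from Theorem 15 at the nearest net point, and use $\hat g_t=f_t(w_t)v_t$ as the gradient. For every $x'\in K$,
$$\mathbb E[f_t(w_t)-f_t(x')]\le\mathbb E\langle\hat g_t,y_t-x'\rangle+12\rho.$$
Here $9\rho$ comes from Theorem 15, $2\rho$ from the distance between $w_t$ and the net point, and $\rho$ from the distance between that point and $y_t$.

With the usual step size, $\sum_t\langle\hat g_t,y_t-x'\rangle=O((N/\rho)\sqrt T)$ (Zinkevich, 2003). Comparing with $B$ instead of $K$ adds $4\rho T$. The regret is thus at most $(2^d/\rho)^{C}\sqrt T+16\rho T$. Take $\rho=T^{-1/(2C+2)}/8$. ■

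The estimator is linear in $f$. The corollary therefore also covers arbitrary mixtures of members of $\mathcal F$, with no condition on the pseudo-dimension of the mixtures.

Finally, the exponential in the main theorem disappears if exact values can be queried adaptively.

**Proposition 17** *Every convex class on $B$ of pseudo-dimension at most $d$ can be minimized to error $\epsilon$ with $O(d/\epsilon^2)$ adaptive value queries in expectation.*

**Proof** Let $\rho=\epsilon/4$. Given $y\in(1-\rho)B$, query $Cd$ uniform points of $y+\rho B$ and choose $\hat f\in\mathcal F$ consistent with the answers. As $f'$ ranges over $\mathcal F$, the sets $\{f'>f\}$ have VC dimension at most $d$, and so do the sets $\{f'<f\}$. Apply Fact A.3 to both with $\beta=1/4$. With probability at least $1/2$, we have $\hat f=f$ on at least half of $y+\rho B$.

Query a fresh uniform point $w$ of $y+\rho B$, and start over unless $\hat f(w)=f(w)$. This takes at most four attempts in expectation. The gradient of a Lipschitz function vanishes almost everywhere on its zero set. So on acceptance $\nabla\hat f(w)=\nabla f(w)$ almost surely, and this vector satisfies the subgradient inequality at $y$ up to $2\rho$.

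Now $O(\rho^{-2})$ steps of the projected subgradient method on $(1-\rho)B$ give error at most $3\rho$ there, and at most $4\rho$ on $B$. ■

## Appendix A. Results used from the literature

**Fact A.1 (Mendelson and Vershynin, 2003)** *There are absolute constants $c_1,C_1>0$ with the following property. Let $\mathcal H$ be a class of functions bounded by $1$ on a probability space, and let $t\in(0,1)$. Every subset of $\mathcal H$ that is $t$-separated in $L_2$ has at most $(2/t)^{C_1\mathrm{fat}_{c_1t}(\mathcal H)}$ elements.*

**Fact A.2 (Concentration on the sphere; see Ledoux, 2001)** *If $\theta$ is uniform on the unit sphere of $\mathbb R^r$ and $\phi$ is $\sqrt r$-Lipschitz, then $\mathbb E(\phi(\theta)-\mathbb E\phi(\theta))^4\le C$.*

**Fact A.3 (The $\epsilon$-net theorem; Blumer et al., 1989)** *Consider a family of sets of VC dimension at most $d$, under the usual measurability conventions, and let $\beta\in(0,1)$. With probability at least $3/4$, an independent sample of size $\lceil C(d/\beta)\log(2/\beta)\rceil$ meets every member of measure at least $\beta$.*

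**Fact A.4 (Superreflexive spaces; see Pisier, 2016)**

*(i) Every ultrapower of a superreflexive space is superreflexive, and hence reflexive.*

*(ii) (Bessaga and Pełczyński, 1958; James, 1972b) In a superreflexive space, every weakly null sequence with norms bounded above and away from zero has a basic subsequence $(z_i)$. For some $A\ge1$ and $p\in(1,2]$, this subsequence satisfies $\|\sum a_iz_i\|\le A\|a\|_p$ for all finitely supported $a$.*

*(iii) (James, 1972a) If $X$ is not superreflexive, then for every $M$ there are $x_1,\dots,x_M\in B_X$ and linear functionals $\phi_1,\dots,\phi_M$ of norm at most $1$ such that $\phi_l(x_j)=1/2$ for $l\le j$ and $\phi_l(x_j)=0$ for $l>j$.*
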